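# A Short Convergence Proof for Global Optimization with Nonlinear Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singer and Barton (Journal of Global Optimization 34, 159–190, 2006) showed that their relaxation of an integral objective with an embedded nonlinear differential equation converges as the parameter box shrinks. This paper gives a simpler, self-contained proof. The mid function in McCormick's composition rule always returns a point of the range enclosure, so the state relaxations need only be valid, and they may even diverge. The integrand is assumed factorable, with consistent univariate relaxations. Under a Lipschitz condition on the interval extension of the dynamics and a boundedness condition on the time dependence of the integrand, convergence is uniform and requires no monotonicity. The original pointwise statement, for collapsing state bounds and monotone relaxations, follows from the same argument.

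**Key words:** Branch-and-bound, differential inequalities, dynamic optimization, McCormick relaxations

## 1. Introduction

A branch-and-bound method can certify a global minimum when its lower bounds become exact on small boxes. If the objective depends on the solution of an ordinary differential equation (ODE), the lower bound is built in three layers. Interval *state bounds* enclose the solution. Convex and concave *state relaxations* approximate its dependence on the parameters. Finally, the rules of McCormick (1976) combine both into a relaxation of the objective. The convergence analyses reviewed below pass through each layer in turn.

Singer and Barton (2006a, Theorem 5.1) treat an integral objective, using the state bounds and affine state relaxations of Singer and Barton (2006b). They take the collapse of the state bounds from the latter paper. They then linearize along the limiting trajectory and argue that the right-hand sides defining the state relaxations converge. The monotone convergence theorem completes the argument. The outline is brief, but the middle step is delicate. It uses a special reference trajectory, and it needs control of the slopes of the linearizations, which the hypotheses do not supply (see Section 6.1).

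Scott, Stuber and Barton (2011) develop a regularity and convergence theory for McCormick relaxations whose inputs are themselves relaxations. Scott, Chachuat and Barton (2013) prove convergence for nonlinear state relaxations. Building on Bompadre and Mitsos (2012), Schaber, Scott and Barton (2019) obtain convergence orders for state bounds and for two families of nonlinear state relaxations, including second order for the relaxations. These results give information that is not sought here, at the cost of a limiting analysis of the auxiliary ODEs that define the relaxations.

In this paper, the middle layer is removed from the limiting argument. McCormick's composition rule evaluates a univariate relaxation at a point between the true value and a minimizer. Both lie in the range enclosure, however poor the state relaxations may be. The theorem therefore reduces to a Gronwall estimate for the width of the state bounds and an induction over the factors of the integrand.

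The ingredients are not new. The rules of Scott, Stuber and Barton (2011) cut each relaxation back to its interval bounds, and the principle that a relaxation so confined converges with those bounds belongs to that line of work. The enclosure arguments below are versions of the comparison theorem of Müller (1927); see also Walter (1970) and Harrison (1977). Width estimates of the type used here appear in Schaber, Scott and Barton (2019). The contribution is the observation that the original construction already confines the relaxation, so that its most delicate convergence step can be omitted. Every enclosure property used is proved below. Convexity of the relaxation plays no part in the convergence theorem and is not revisited.

## 2. Problem Formulation

Throughout, $I=[t_0,t_f]$. The symbol $|\cdot|$ denotes the maximum norm of a vector or the longest edge of a box. A sequence of boxes *shrinks* to a point if all of its corners converge to that point; it need not be nested.

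A function $g(y_1,\dots,y_m)$ is *factorable* if it is the last term $y_N$ of a recursion

$$y_j=T_j(y_\alpha)+V_j(y_\beta)\,W_j(y_\gamma),\qquad j=m+1,\dots,N, \tag{1}$$

where the indices $\alpha,\beta,\gamma<j$ depend on $j$ and the univariate functions are continuous. Constants and the identity are allowed. This is McCormick's form, as adopted by Singer and Barton (2006a, Remark 3.7).

**PROBLEM 2.1.** Let $P\subset\mathbb R^{n_p}$ be a compact box. Minimize over $p\in P$ the function

$$L(p)=\int_{t_0}^{t_f}\ell(t,x(t,p),p)\,dt,$$

where $x(\cdot,p)$ is absolutely continuous and satisfies

$$\dot x=f(t,x,p)\ \text{ a.e.},\qquad x(t_0,p)=x_0(p),$$

and $\ell(t,\cdot,\cdot)$ is factorable for each $t$.

A *node* is a box $Q\subset P$. As in the original theorem, the construction is supposed to be well defined at the nodes considered. That is, the auxiliary ODEs have absolutely continuous solutions on $I$, the boxes occurring in them are nonempty, functions are evaluated within their domains, and the integrands and linearization slopes are integrable in $t$. No uniformity in $Q$ is implied.

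The following two assumptions are used only where they are named.

**ASSUMPTION 2.2.** An inclusion monotone, box-valued function $F$ is given with $f(t,z,q)\in F(t,Z,Q)$ for $z\in Z$ and $q\in Q$. There are a number $\rho>0$, an integrable function $\lambda\ge0$, and a function $\eta\ge0$ with $\eta(\delta)\to\eta(0)=0$ as $\delta\to0$, such that

$$|F(t,Z,Q)|\le\lambda(t)\bigl(|Z|+\eta(|Q|)\bigr) \tag{2}$$

whenever $|Z|,|Q|\le\rho$ and $x(t,p)\in Z$ for some $p\in Q$.

**ASSUMPTION 2.3.** On each of finitely many intervals covering $I$, the integrand has the form $\ell(t,x,p)=g(\theta(t),x,p)$. Here $\theta$ is a bounded measurable vector function, and $g$ is factorable on a compact set containing all the points $(\theta(t),x(t,p),p)$.

Suppose $f$ has the form in Assumption 2.3, with univariate functions that are locally Lipschitz on open domains. Then its natural interval extension satisfies (2) with $\eta(\delta)=\delta$, since near the trajectories each interval operation returns a width at most a constant times the sum of its input widths (Moore, 1979). Section 6.2 shows that some condition on $F$ is necessary, and weakens (2) to a general uniqueness condition.

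The only tool needed from ODE theory is Gronwall's inequality.

**LEMMA 2.4.** *Let $r\ge0$ be the maximum of finitely many absolutely continuous functions on $I$. Let $\mu\ge0$ be integrable, let $M=\exp\int_I\mu$, and let $Mr(t_0)<\rho\le\infty$. Suppose that, for almost every $t$ with $0<r(t)<\rho$, one of the functions attaining the maximum has derivative at most $\mu(t)r(t)$. Then $r\le Mr(t_0)$ on $I$.*

*Proof.* The function $r$ is absolutely continuous. Almost everywhere, $\dot r$ equals the derivative of each function attaining the maximum, and $\dot r=0$ where $r=0$. Hence $r(t)\exp(-\int_{t_0}^t\mu)$ is nonincreasing until $r$ first reaches $\rho$, which it therefore never does. □

## 3. Development of the Relaxations

Let mid select the middle one of three numbers, acting componentwise on vectors. For $c\le C$, the number $\operatorname{mid}\{c,C,z\}$ is the point of $[c,C]$ nearest to $z$. Consequently,

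$$y\in[c,C]\quad\Longrightarrow\quad\operatorname{mid}\{c,C,z\}\text{ lies between }z\text{ and }y. \tag{3}$$

McCormick's procedure attaches two intervals to every quantity in (1): a *range* $[a,b]$, propagated by natural interval arithmetic, and a *relaxation interval* $[c,C]$. For a univariate function $V$, let $e_V\le V\le E_V$ be convex and concave relaxations on $[a,b]$. Let $z_{\min}$ minimize either $V$ or $e_V$ on $[a,b]$, and let $z_{\max}$ maximize either $V$ or $E_V$. The quantity $V(y)$ receives the range $V([a,b])$ and the relaxation interval with endpoints

$$c_V=e_V(\operatorname{mid}\{c,C,z_{\min}\}),\qquad C_V=E_V(\operatorname{mid}\{c,C,z_{\max}\}).$$

The univariate relaxations are required to be *consistent*:

$$\inf_{[a,b]}e_V\to V(z)\quad\text{and}\quad\sup_{[a,b]}E_V\to V(z)\qquad\text{as }a,b\to z. \tag{4}$$

Envelopes satisfy (4) by continuity of $V$. So do the monotone consistent schemes assumed by Singer and Barton, because intervals shrinking to $z$ are contained, term by term, in nested intervals shrinking to $z$.

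The following observation drives the proof.

**LEMMA 3.1.** *If $y\in[a,b]\cap[c,C]$, then*

$$\inf_{[a,b]}e_V\ \le\ c_V\ \le\ V(y)\ \le\ C_V\ \le\ \sup_{[a,b]}E_V .$$

*Proof.* By (3), $\operatorname{mid}\{c,C,z_{\min}\}$ lies between $z_{\min}$ and $y$. It therefore belongs to $[a,b]$, which gives the first inequality. Convexity gives $c_V\le\max\{e_V(z_{\min}),e_V(y)\}\le V(y)$. The other two inequalities are symmetric. □

The outer terms in Lemma 3.1 do not involve $c$ or $C$.

For a sum, the relaxation intervals are added. For a product, each corner $s$ of $[a_1,b_1]\times[a_2,b_2]$ defines the affine function

$$H_s(z)=z_1z_2-(z_1-s_1)(z_2-s_2),$$

and the relaxation interval has endpoints

$$\max_{s\in\{(a_1,a_2),(b_1,b_2)\}}\ \min_z H_s(z),\qquad \min_{s\in\{(a_1,b_2),(b_1,a_2)\}}\ \max_z H_s(z),$$

where $z$ runs over $[c_1,C_1]\times[c_2,C_2]$. Two properties of the sum and product rules can be read from these formulas.

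- If both intervals of each operand contain its value, the same holds for the result. For products, this follows from the sign of $(z_1-s_1)(z_2-s_2)$ on the ranges.
- If both intervals of the $i$th operand shrink to $\hat y_i$, then both intervals of the result shrink to $\hat y_1+\hat y_2$ or $\hat y_1\hat y_2$, respectively.

**LEMMA 3.2.** *Let $g$ be factorable, let boxes $B_k$ shrink to a point $\hat y$ of its domain, and let $y^k\in B_k$. Start McCormick's procedure with the ranges $B_k$ and with any relaxation intervals containing the components of $y^k$. Then the resulting lower value is at most $g(y^k)$ and converges to $g(\hat y)$.*

*Proof.* The induction hypothesis is that both intervals of each factor contain its value at $y^k$, and that its range shrinks to its value $\hat y_j$ at $\hat y$. This holds for the inputs.

Consider the next factor in (1). By Lemma 3.1 and (4), *both* intervals of $T_j(y_\alpha)$ contain its value and shrink to $T_j(\hat y_\alpha)$. The same holds for $V_j(y_\beta)$ and $W_j(y_\gamma)$. By the two properties above, both intervals of $y_j$ contain its value and shrink to $\hat y_j$. This continues the induction, and the case $j=N$ is the assertion. □

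It remains to describe the inputs. Fix a node $Q$ and state bounds $X(t)$, which are boxes to be constructed in Section 4. Let $u_i\le f_i\le o_i$ be convex and concave relaxations on $X(t)\times Q$. Let $\mathcal L_{u_i}$ and $\mathcal L_{o_i}$ be supporting affine functions of these relaxations at any reference point $(x^*(t),p^*)\in X(t)\times Q$. Thus

$$\mathcal L_{u_i}\le f_i\le\mathcal L_{o_i}\quad\text{on }X(t)\times Q. \tag{5}$$

Write $\mu_Q(t)$ for the largest 1-norm of their gradients. The state relaxations of Singer and Barton solve

$$\dot c_i=\inf_{\substack{c\le z\le C\\ z_i=c_i}}\mathcal L_{u_i}(t,z,p),\qquad \dot C_i=\sup_{\substack{c\le z\le C\\ z_i=C_i}}\mathcal L_{o_i}(t,z,p), \tag{6}$$

with any initial values satisfying $c(t_0,p)\le x_0(p)\le C(t_0,p)$.

**LEMMA 3.3.** *If $p\in Q$ and $x(t,p)\in X(t)$ on $I$, then $c(t,p)\le x(t,p)\le C(t,p)$ on $I$.*

*Proof.* Put $z=\operatorname{mid}\{c,C,x\}$ and $r=|z-x|=\max_i\{0,\,c_i-x_i,\,x_i-C_i\}$. If $r=c_i-x_i>0$, then $z$ is admissible in the infimum in (6). By (5),

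$$\dot c_i-\dot x_i\le\mathcal L_{u_i}(t,z,p)-\mathcal L_{u_i}(t,x,p)\le\mu_Q\,r .$$

The case $r=x_i-C_i>0$ is symmetric. Since $r(t_0)=0$, Lemma 2.4 gives $r=0$. □

Now apply McCormick's procedure to $\ell(t,\cdot,\cdot)$. The states receive the ranges $X(t)$ and the relaxation intervals $[c(t,p),C(t,p)]$. The parameters receive $Q$ and $[p,p]$, and functions of time alone receive degenerate intervals. Denote the resulting lower value by $\mathcal U_Q(t,p)$. The relaxed objective is

$$U_Q(p)=\int_{t_0}^{t_f}\mathcal U_Q(t,p)\,dt .$$

## 4. Nonquasimonotone Systems and Collapsing Bounds

Let Assumption 2.2 hold in this section. Let $\bar X(t)=[\bar x^L(t),\bar x^U(t)]$ be *natural bounds*, known in advance to contain $x(t,p)$ for all $p\in Q$. They may be infinite.

The state bounds $X(t)=[v(t),w(t)]$ start from an enclosure of $x_0(Q)$ whose width tends to zero with $|Q|$. After enlarging $\eta$, one may suppose that $|X(t_0)|\le\eta(|Q|)$. The intersection $X(t)\cap\bar X(t)$ is nonempty by the convention of Section 2. Define

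$$Z_i(s)=\{z:\ z_i=s,\ \ z_j\in X_j(t)\cap\bar X_j(t)\text{ for }j\ne i\}.$$

The bounding equations are

$$\dot v_i=\min F_i(t,Z_i(v_i),Q),\qquad \dot w_i=\max F_i(t,Z_i(w_i),Q).$$

The exact extrema of $f_i$ over these sets may be used instead. Outward motion may also be stopped at a natural bound: a negative $\dot v_i$ may be replaced by zero when $v_i\le\bar x_i^L$, and symmetrically for $w_i$.

Every one of these variants satisfies, almost everywhere,

$$\dot v_i\le f_i(t,z,q)\quad\text{for }z\in Z_i(v_i),\ q\in Q,\quad\text{whenever }v_i>\bar x_i^L, \tag{7}$$

together with the symmetric inequality for $w_i$. Inclusion monotonicity also gives $\dot v_i\ge\min F_i(t,X(t),Q)$ and $\dot w_i\le\max F_i(t,X(t),Q)$, so that

$$\dot w_i-\dot v_i\le|F(t,X(t),Q)|. \tag{8}$$

**THEOREM 4.1.** *Under Assumption 2.2, $x(t,p)\in X(t)$ for all $t\in I$ and $p\in Q$. Moreover, with $\Lambda=\int_I\lambda$, every node of sufficiently small width satisfies*

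$$|X(t)|\le2e^{\Lambda}\eta(|Q|)\qquad\text{for all }t\in I.$$

*Proof.* Put $z=\operatorname{mid}\{v,w,x\}$ and $r=|z-x|$, as in Lemma 3.3. By (3), $z_j$ lies between $x_j$ and any point of $X_j\cap\bar X_j$, so $z\in X\cap\bar X$. If $r=v_i-x_i\in(0,\rho)$, then $v_i>\bar x_i^L$ and $z\in Z_i(v_i)$. Apply (7), and then (2) to the node $\{p\}$ and the box spanned by $x$ and $z$:

$$\dot v_i-\dot x_i\le f_i(t,z,p)-f_i(t,x,p)\le\lambda r .$$

The upper bound is symmetric, and Lemma 2.4 gives $r=0$.

For the width, take $r=|X|+\eta(|Q|)$, so that $r(t_0)\le2\eta(|Q|)$. If $|Q|\le\rho$, then (8) and (2) give $\dot w_i-\dot v_i\le\lambda r$ wherever $r<\rho$. Lemma 2.4 applies as soon as $2e^\Lambda\eta(|Q|)<\rho$. □

## 5. Convergence of the Branch-and-bound Algorithm

The main result has two parts. Part (a) strengthens the conclusion of Singer and Barton (2006a, Theorem 5.1) under explicit conditions on the data. Part (b) is their statement under their own working hypotheses, namely state bounds that collapse and relaxations that improve monotonically. It needs neither Assumption 2.2 nor Assumption 2.3.

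**THEOREM 5.1.** *Consider Problem 2.1. Let $U_Q$ be constructed as in Section 3 from consistent univariate relaxations, with any admissible choice of $u_i$, $o_i$, reference trajectory, supporting functions and initial values.*

*(a) Let Assumptions 2.2 and 2.3 hold, and let the state bounds be those of Section 4. Then $U_Q\le L$ on $Q$, and*

$$\sup_{p,q\in Q}|L(q)-U_Q(p)|\to0\qquad\text{as }|Q|\to0 .$$

*In particular, if $p^d\in Q_k$ and $|Q_k|\to0$, then both $U_{Q_k}(p^d)$ and $\inf_{Q_k}U_{Q_k}$ converge to $L(p^d)$.*

*(b) Let nested nodes $Q_k$ shrink to $p^d$. Use any state bounds that enclose the solutions and shrink to a point at each $t$, such as those of Theorem 4.1. If $\mathcal U_{Q_k}(t,p^d)$ is nondecreasing in $k$, then $U_{Q_k}(p^d)\to L(p^d)$.*

*Proof.* (a) By Theorem 4.1 and Lemma 3.3, all input intervals contain the true values. The induction in Lemma 3.2 then gives $\mathcal U_Q(t,p)\le\ell(t,x(t,p),p)$, and hence $U_Q\le L$.

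It suffices to show that $\ell(t,x(t,q),q)-\mathcal U_Q(t,p)\to0$ uniformly in $t\in I$ and $p,q\in Q$. Otherwise, this difference stays away from zero along some sequence $(Q_k,t_k,p_k,q_k)$ with $|Q_k|\to0$. By Assumption 2.3, pass to a subsequence on which a single function $g$ applies and

$$(\theta(t_k),x(t_k,q_k),q_k)\to\hat y,$$

with $\hat y$ in the domain of $g$. By Theorem 4.1, the boxes $B_k=\{\theta(t_k)\}\times X_k(t_k)\times Q_k$ shrink to $\hat y$. Lemma 3.2, with $y^k=(\theta(t_k),x(t_k,p_k),p_k)$, gives $\mathcal U_{Q_k}(t_k,p_k)\to g(\hat y)$. By continuity of $g$, the values $\ell(t_k,x(t_k,q_k),q_k)$ have the same limit. This is a contradiction.

(b) At each fixed $t$, Lemmas 3.3 and 3.2 give $\mathcal U_{Q_k}(t,p^d)\to\ell(t,x(t,p^d),p^d)$. The sequence lies between its first term and its limit, both integrable, so dominated convergence applies. □

*Remark 5.2.* Part (a) gives a consistent bounding operation in the sense of Horst and Tuy (1993), and it also yields finite termination directly. Given $\varepsilon>0$, every node below a fixed width has its lower bound within $\varepsilon$ of the objective at each of its points. Such a node is fathomed once the objective has been evaluated in it. Bisection of the longest edge therefore produces a finite tree for Problem 2.1.

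## 6. Case Studies

The proof is complete. This section gives two examples on $I=[0,1]$ that explain the hypotheses, each followed by an extension of the theorem.

### 6.1. DIVERGENT STATE RELAXATIONS

Let $\dot x=0$, $x(0)=p$ and $\ell=x$. Take $Q=[-\delta,0]$ with $\delta=2^{-k}$, so that $X(t)=Q$ and $p^d=0$. Relax $f=0$ by

$$u(z)=\max\{z/\delta-\delta,\,-2\delta\},\qquad o(z)=0 .$$

Since $-2\delta\le u\le-\delta$ on $Q$, these relaxations converge uniformly and monotonically. Linearize along the limiting trajectory $(x^*,p^*)=(0,0)$, as in the original proof, and take $c(0)=-\delta$ and $C(0)=0$. Then $C=0$ and $\dot c=c/\delta-\delta$, so

$$c(t)=\delta^2-(\delta+\delta^2)e^{t/\delta}\to-\infty\qquad(t>0).$$

Thus convergence of the state relaxations does not follow from the original hypotheses. Nevertheless, $\mathcal U_Q=\operatorname{mid}\{c,0,-\delta\}=-\delta$ tends to $L(0)=0$, as Theorem 5.1 requires.

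*Remark 6.1.* An implementation that omitted the mid operation for the identity function would return the divergent value $c$ here. Such an implementation needs further hypotheses, and the following suffice: $\mu_Q\le\mu$ for a single integrable $\mu$, and both $C(t_0)-c(t_0)$ and the gaps $o_i-u_i$ at the reference point tend uniformly to zero.

To see this in the setting of Theorem 5.1(a), let $\gamma$ bound those gaps and put $r=|C-c|+\sup_t|X(t)|+|Q|+\gamma$. Expanding (6) about the reference point gives $\dot C_i-\dot c_i\le(1+2\mu)r$. By Lemma 2.4, $r\to0$ uniformly. Both intervals of every input now shrink, so the induction in Lemma 3.2 works with or without that mid operation.

### 6.2. NON-LIPSCHITZ INTERVAL EXTENSIONS

Let $\sigma(z)=\sqrt{|z|}$, and consider

$$\dot x_1=\sigma(x_2)-\sigma(x_2),\qquad \dot x_2=\sigma(x_1)-\sigma(x_1),\qquad x(0)=(p,p),\qquad \ell=-x_1^2 .$$

The right-hand side vanishes, so solutions are unique. On $Q=[-\delta,\delta]$, however, natural interval arithmetic gives $X(t)=[-r,r]^2$ with $\dot r=\sqrt r$ and $r(0)=\delta$. Hence $r=(\sqrt\delta+t/2)^2$. The convex envelope of $-z^2$ on $[-r,r]$ is the constant $-r^2$, so

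$$U_Q(0)\le-\int_0^1\frac{t^4}{16}\,dt=-\frac1{80}$$

for every $\delta>0$, although $L(0)=0$. Uniqueness for the original ODE is therefore insufficient. One must either impose a condition on $F$, as in part (a), or assume that the bounds collapse, as in part (b).

*Remark 6.2.* The condition on $F$ need not be of Lipschitz type. Replace the right side of (2) by $\omega(t,|Z|)+\lambda(t)\eta(|Q|)$, where $\omega\ge0$ is integrable in its first argument and continuous and nondecreasing in its second. Impose the uniqueness condition that, for $\varepsilon=0$, the only nondecreasing $R:I\to[0,\rho]$ satisfying

$$R(t)\le\varepsilon+\int_{t_0}^t\omega(s,R(s))\,ds \tag{9}$$

is zero.

In the proof of Theorem 4.1, put $R(t)=\min\{\rho,\max_{s\le t}r(s)\}$ and integrate the differential inequalities until $r$ first reaches $\rho$. For $r=|z-x|$ this gives (9) with $\varepsilon=0$, so the bounds enclose the solution. For $r=|X|$ it gives (9) with $\varepsilon=(1+\Lambda)\eta(|Q|)$. Along any sequence with $|Q_k|\to0$, Fatou's lemma shows that $\limsup_kR_k$ satisfies (9) with $\varepsilon=0$. Hence $R_k(t_f)\to0$, and the bounds collapse uniformly. The proof of Theorem 5.1 is unchanged.

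## 7. Conclusions

The convergence theorem of Singer and Barton rests on two facts. The state bounds collapse by Gronwall's inequality, and McCormick's composition rule evaluates its relaxations only inside the range enclosures. The state relaxations enter solely through the inequality $c\le x\le C$. The proof consequently needs no limit passage in their differential equations, no convergence of $u_i$ and $o_i$, and no special reference trajectory. Under Assumptions 2.2 and 2.3, nested nodes and monotone relaxations are also unnecessary, and the convergence is uniform. The argument does not give second-order convergence, for which the quality of the state relaxations does matter.

## References

1. Bompadre, A. and Mitsos, A. (2012), Convergence rate of McCormick relaxations, *Journal of Global Optimization* 52, 1–28.
2. Harrison, G. (1977), Dynamic models with uncertain parameters, In: Avula, X. (ed.), *Proceedings of the First International Conference on Mathematical Modeling*, vol. 1, pp. 295–304.
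3. Horst, R. and Tuy, H. (1993), *Global Optimization*, Springer-Verlag, Berlin.
4. McCormick, G.P. (1976), Computability of global solutions to factorable nonconvex programs: Part I – convex underestimating problems, *Mathematical Programming* 10, 147–175.
5. Moore, R.E. (1979), *Methods and Applications of Interval Analysis*, SIAM, Philadelphia.
6. Müller, M. (1927), Über das Fundamentaltheorem in der Theorie der gewöhnlichen Differentialgleichungen, *Mathematische Zeitschrift* 26, 619–645.
7. Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.
8. Scott, J.K., Chachuat, B. and Barton, P.I. (2013), Nonlinear convex and concave relaxations for the solutions of parametric ODEs, *Optimal Control Applications and Methods* 34, 145–163.
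9. Scott, J.K., Stuber, M.D. and Barton, P.I. (2011), Generalized McCormick relaxations, *Journal of Global Optimization* 51, 569–606.
10. Singer, A.B. and Barton, P.I. (2006a), Global optimization with nonlinear ordinary differential equations, *Journal of Global Optimization* 34, 159–190.
11. Singer, A.B. and Barton, P.I. (2006b), Bounding the solutions of parameter dependent nonlinear ordinary differential equations, *SIAM Journal on Scientific Computing* 27, 2167–2182.
12. Walter, W. (1970), *Differential and Integral Inequalities*, Springer-Verlag, Berlin.
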